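\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{The exact worst-case rate of a warm-started ALS iteration for Poisson problems in long domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Poisson equation on a cylinder $(-\ell,\ell)\times\omega$ with right-hand side $1\otimes f$, $f\in L^2(\omega)$. Chipot, Hackbusch, Sauter and Veit proposed to build a tensor approximation term by term, computing each term by finitely many alternating-least-squares (ALS) sweeps that start from the previous term. We determine the worst-case rate of this iteration, without discretisation and with a normalisation that prevents breakdown. For every stopping criterion, the energy error after $m$ steps is at most $Cm^{-3/2}\|f\|$, with $C$ independent of $\ell$.

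Our main result is the matching lower bound. For every cylinder and all prescribed numbers of sweeps (at least two in the first step), the worst-case error has the exact order $m^{-3/2}$, and each rate $m^{-r}$ with $r>3/2$ is attained by a fixed, specially constructed $f$. On a rectangle, a trigonometric polynomial $f$ gives the exact order $m^{-2}$. For the same data, exponential sums with $m$ terms have an error $O(e^{-c\sqrt m})$.
\end{abstract}

\section{Introduction}

This paper concerns the Poisson equation with homogeneous Dirichlet conditions on the product of an interval $I_\ell=(-\ell,\ell)$ and a cross section $\omega$. The right-hand side is $1\otimes f$ with $f\in L^2(\omega)$. Chipot, Hackbusch, Sauter and Veit \cite{CHSV} compare three tensor approximations of the solution. Method 1 is a single elementary tensor obtained from asymptotic analysis. Method 3 uses exponential sums; for the undiscretised problem, such sums achieve an energy error $O(e^{-c\sqrt m})$ with $m$ terms \cite{DDGS}.

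Method 2 starts from method 1 and adds one elementary tensor per step. Each new term comes from an inner ALS iteration, which is started at the previous term and stopped after finitely many sweeps. This is a practical form of the \emph{Proper Generalized Decomposition} (PGD). The evidence for its convergence in \cite{CHSV} is experimental. The authors report sensitivity to the accuracy of the inner iteration and a slowdown of the outer one, and they leave the theory and the stopping criterion open.

Earlier results mostly treat the two iterations separately. If each term is a global minimiser, the outer iteration converges \cite{LLM,FN}. Le Bris, Leli\`evre and Maday \cite{LLM} also give algebraic upper bounds under a summability assumption, and they point out that their analysis does not cover the implemented algorithm. In finite dimensions the convergence is geometric, with a constant depending on the spaces \cite{CEL}. For the inner iteration see \cite{EHK}. These results do not decide whether method 2 converges, or whether it can keep up with method 3. We are not aware of an earlier lower bound that separates the two methods.

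The goal of this paper is to answer both questions for the undiscretised iteration, normalised as in Section \ref{sec:setting}. Theorem \ref{thm:upper} bounds the energy error by $C\lambda_1^{-3/2}(m+1)^{-3/2}\|f\|$ for every stopping criterion. Here $\lambda_1^2$ is the first Dirichlet eigenvalue of $\omega$ and $C$ is absolute. Theorem \ref{thm:lower} constructs right-hand sides with slow convergence for arbitrary prescribed numbers of sweeps, provided the first step uses at least two. Remark \ref{rem:tol} extends it to a criterion based on a fixed tolerance. In these cases the exponent $3/2$ is optimal on every cylinder, even among solutions of bounded tensor rank. Method 2 then needs a power of $1/\varepsilon$ terms to reach the accuracy $\varepsilon$ in the worst case, while $O(\log^2(1/\varepsilon))$ terms suffice for method 3.

Our starting point is that method 2 is an alternating direction implicit (ADI) iteration with self-generated shifts. Closely related facts are known for matrix equations. ADI residuals retain their low rank (see, e.g., \cite{BKS}), ADI agrees with a Galerkin method for special shifts \cite{FG}, and a converged symmetric rank-one ALS step acts on the residual by projection \cite{KS}, \cite[proof of Theorem 3.1]{BR}. In our slow trajectories the residual concentrates at two distant frequency scales, as in Akaike's analysis of steepest descent \cite{Ak}. Here, however, this regime is unstable, and we maintain it by a topological shooting argument of Wa\.zewski type.

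Section \ref{sec:setting} describes the problem and the iteration. Section \ref{sec:analysis} contains the reduction to a scalar iteration and the two bounds. In Section \ref{sec:examples} we apply them, first to a planar cylinder and then to a general cross section. The last section discusses the scope of the results.

\section{Setting}\label{sec:setting}

Let $\omega\subset\mathbb R^{d-1}$, $d\ge2$, be a bounded Lipschitz domain and $\Omega_\ell=I_\ell\times\omega$. For $0\ne f\in L^2(\omega)$ let $u_\ell\in H_0^1(\Omega_\ell)$ solve
\[
-\Delta u_\ell=1\otimes f .
\]
All norms and scalar products are those of $L^2$. We write $A=-\partial_1^2$ and $B=-\Delta'$ for the Dirichlet Laplacians on $I_\ell$ and $\omega$. The eigenvalues of $B$ are $\lambda_1^2\le\lambda_2^2\le\dots$, with orthonormal eigenfunctions $w_i$. Weyl's law implies $\lambda_{i+1}/\lambda_i\to1$.

Method 2 produces approximations and errors
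\[
u_{\ell,m}=\sum_{j=0}^m p^{(j)}\otimes q^{(j)},\qquad e_m=\|\nabla(u_\ell-u_{\ell,m})\| .
\]
The first term is that of method 1:
\[
q^{(0)}=B^{-1}f,\qquad p^{(0)}(x_1)=1-\frac{\cosh(\lambda_\infty x_1)}{\cosh(\lambda_\infty\ell)},\qquad
\lambda_\infty=\frac{\|\nabla'q^{(0)}\|}{\|q^{(0)}\|}.
\]
Step $m\ge1$ starts with $p=p^{(m-1)}$ and performs a finite number $k_m\ge1$ of \emph{sweeps}. A sweep minimises $\|\nabla(u_\ell-u_{\ell,m-1}-p\otimes q)\|$
\begin{itemize}
\item[a)] first over $q\in H_0^1(\omega)$, with $p$ fixed,
\item[b)] then over $p\in H_0^1(I_\ell)$, with $q$ fixed.
\end{itemize}
The last pair is $(p^{(m)},q^{(m)})$. If $e_m=0$, we stop and set all later errors to zero.

The solution of a) contains a scalar factor, see (\ref{eq:sweep}) below. This factor does not affect the tensor obtained in b), unless it vanishes and the iteration of \cite{CHSV} breaks down. \emph{We always replace this factor by one.} Our lower bounds clearly remain valid if one halts at a breakdown instead.

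The \emph{spectral measure} of $f$ is $\nu=\sum_i(f,w_i)^2\delta_{\lambda_i^2}$. That of the function $1$ with respect to $A$ is
\begin{equation}\label{eq:mu}
\mu=\sum_{n\ \mathrm{odd}}\frac{16\ell}{\pi^2n^2}\,\delta_{(n\pi/2\ell)^2},\qquad\text{and}\qquad
\mu([t,\infty))\le4t^{-1/2}\quad(t>0).
\end{equation}
The inequality follows from $\sum_{n\ge n_1,\,n\ \mathrm{odd}}n^{-2}\le3/(2n_1)$ for odd $n_1$. We use $a$ and $b$ for the spectral variables of $A$ and $B$.

\section{Analysis of the Iteration}\label{sec:analysis}

\subsection{Reduction to a scalar iteration}

For a nonzero spectral measure $\sigma$ and $t\ge0$ put
\[
\Phi_\sigma(t)=\frac{\int s(s+t)^{-2}\,d\sigma(s)}{\int(s+t)^{-2}\,d\sigma(s)} .
\]
For example, $\Phi_\nu(t)$ is the Rayleigh quotient of $(B+t)^{-1}f$.

\begin{lemma}\label{lem:adi}
We have $-\Delta(u_\ell-u_{\ell,m})=g_m\otimes f_m$, where $g_{-1}=1$, $f_{-1}=f$ and
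\begin{equation}\label{eq:adi}
g_m=(A-\alpha_m)(A+\beta_m)^{-1}g_{m-1},\qquad f_m=(B-\beta_m)(B+\alpha_m)^{-1}f_{m-1}.
\end{equation}
Let $\mu_m,\nu_m$ be the spectral measures of $g_m,f_m$, and let $\Psi_m=\Phi_{\mu_m}\circ\Phi_{\nu_m}$. The shifts are given by $\alpha_0=0$ and
\begin{equation}\label{eq:shifts}
\beta_m=\Phi_{\nu_{m-1}}(\alpha_m),\qquad\gamma_m=\Phi_{\mu_{m-1}}(\beta_m),\qquad
\alpha_{m+1}=\Psi_m^{\,k_{m+1}-1}(\gamma_m),
\end{equation}
where the power denotes iteration. The map $\Psi_m$ is nondecreasing. In particular, $\alpha_{m+1}$ lies between $\gamma_m$ and $\gamma_{m+1}$.
\end{lemma}

\begin{proof}
Let the residual be $g_{m-1}\otimes f_{m-1}$, and let $\alpha$ be the Rayleigh quotient of the current $p$. The Euler equation of a) gives
\begin{equation}\label{eq:sweep}
q=\frac{(g_{m-1},p)}{\|p\|^2}\,(B+\alpha)^{-1}f_{m-1},
\end{equation}
and we drop the scalar factor. The Rayleigh quotient of $q$ is $\beta=\Phi_{\nu_{m-1}}(\alpha)$, and $(f_{m-1},q)=(\alpha+\beta)\|q\|^2$. Hence b) yields
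\begin{equation}\label{eq:term}
p\otimes q=(\alpha+\beta)\,(A+\beta)^{-1}g_{m-1}\otimes(B+\alpha)^{-1}f_{m-1}.
\end{equation}
The new $p$ has Rayleigh quotient $\Phi_{\mu_{m-1}}(\beta)$. Method 1 is (\ref{eq:term}) with $m=0$, $\alpha=0$. This proves (\ref{eq:shifts}). Formula (\ref{eq:adi}) follows from the identity
\begin{equation}\label{eq:G}
1-G(a,b)=\frac{(a-\alpha)(b-\beta)}{(a+\beta)(b+\alpha)},\qquad G(a,b):=\frac{(\alpha+\beta)(a+b)}{(a+\beta)(b+\alpha)}.
\end{equation}
Finally, with $\sigma_k=\int(s+t)^{-k}d\sigma$ we have $\Phi_\sigma(t)=\sigma_1/\sigma_2-t$. Thus $\Phi_\sigma'=2(\sigma_1\sigma_3/\sigma_2^2-1)\ge0$ by the Cauchy--Schwarz inequality. Orbits of a nondecreasing map are monotone.
\end{proof}

With $r_m(a)=\prod_{j=0}^m(a-\alpha_j)/(a+\beta_j)$ we obtain
\begin{equation}\label{eq:error}
\mu_m=r_m^2\,\mu,\qquad e_m^2=\iint\frac{d\mu_m(a)\,d\nu_m(b)}{a+b}.
\end{equation}
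This includes $m=-1$ if we put $u_{\ell,-1}=0$.

\subsection{An upper bound for every stopping criterion}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $\omega$, $\ell$, $f\in L^2(\omega)$ and all numbers of sweeps $k_m\ge1$, the iteration of Section \ref{sec:setting} satisfies
\[
e_m\le C\,\lambda_1^{-3/2}(m+1)^{-3/2}\|f\|\qquad(m\ge0).
\]
\end{theorem}

In this subsection $c,C$ denote positive absolute constants. The estimate is invariant under dilations, so we assume $\lambda_1^2=2$ and $\|f\|=1$. We also replace $A,B$ by $A+1,B-1$. This increases $a,\alpha_m,\gamma_m$ by one, decreases $b,\beta_m$ by one, and preserves (\ref{eq:adi})--(\ref{eq:error}). All these quantities are now at least $1$, and $\alpha_0=1$. From (\ref{eq:mu}) and a dyadic decomposition we get
\begin{equation}\label{eq:tail}
\mu([t,\infty))\le6t^{-1/2},\qquad\int_{a\ge t}a^{-1}e^{-xt/a}\,d\mu\le C\,(t(1+x))^{-3/2}\qquad(t\ge2,\ x\ge0).
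\end{equation}
We distribute the error over the axial frequencies by setting
\[
W_m(a)=r_m(a)^2\int\frac{d\nu_m(b)}{a+b},\qquad D_m=W_{m-1}-W_m .
\]
Then $e_m^2=\int W_m\,d\mu$. Since $f_0$ is the component of $f$ orthogonal to $q^{(0)}$, we have $W_0(a)\le(a-1)^2a^{-3}$. By (\ref{eq:mu}), $e_0^2\le C_0$ with an absolute constant $C_0$.

\begin{lemma}\label{lem:decr}
We have $D_m\ge\theta_mW_{m-1}$, where
\[
\theta_m(a)=\frac{\alpha_m+\beta_m}{a+\beta_m}\min\Big\{1,\frac a{\alpha_m}\Big\}.
\]
In particular $W_m\le W_{m-1}\le1/a$. Moreover,
\begin{equation}\label{eq:balance}
\int\frac{a-\gamma_m}{a+\beta_m}\,D_m(a)\,d\mu(a)=0 .
\end{equation}
\end{lemma}

\begin{proof}
Omit the index of the shifts and let $S(t)=\int(t+b)^{-1}d\nu_{m-1}$. The definition of $\beta$ gives $\int(a+b)(b+\alpha)^{-2}d\nu_{m-1}=(a+\beta)S(\alpha)/(\alpha+\beta)$. By (\ref{eq:G}),
\[
D_m(a)=r_{m-1}(a)^2\int\frac{2G-G^2}{a+b}\,d\nu_{m-1}=r_{m-1}(a)^2\,\frac{\alpha+\beta}{a+\beta}\,S(\alpha).
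\]
Thus (\ref{eq:balance}) is the definition of $\gamma_m$. Since $S(t)$ decreases and $tS(t)$ increases, we have $S(\alpha)\ge\min\{1,a/\alpha\}S(a)$, which gives the inequality.
\end{proof}

Distinguishing $a\le\alpha_m$ and $a\ge\alpha_m$, one finds
\begin{align}
\theta_m(a)&\ge\tfrac12\min\{a/t,t/a\}&&\text{for }t\in\{\alpha_m,\beta_m\},\label{eq:th1}\\
\theta_m(a)&\ge\tfrac1{12}&&\text{if }\alpha_m/4\le a\le2\beta_m\ \text{ or }\ \beta_m/2\le a\le4\alpha_m.\label{eq:th2}
\end{align}
So a step damps the frequencies near its shifts. The other frequencies will be controlled by (\ref{eq:balance}). For $s\ge1$, we call step $i$ \emph{$s$-rising} if $\gamma_i\ge s$ and $\alpha_i\le2\gamma_i$. We call it \emph{$s$-falling} if $\gamma_i<2s$ and $\alpha_i\ge\gamma_i/2$.

\begin{lemma}\label{lem:cross}
If step $i$ is $s$-rising, then
\begin{equation}\label{eq:rise}
\int_{a\le s/2}W_{i-1}\,d\mu\le4\int_{a>\gamma_i}\min\{a,s+\beta_i\}\,D_i\,d\mu .
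\end{equation}
If it is $s$-falling and $\alpha_i\le T$, then
\begin{equation}\label{eq:fall}
\frac{\min\{s,\beta_i\}}{16\,T}\int_{4s\le a\le T}W_{i-1}\,d\mu\le\int_{a<\gamma_i}D_i\,d\mu .
\end{equation}
If $j<j'$ and $\alpha_j,\alpha_{j'}\in[s,2s)$, then $[j,j']$ contains an $s$-rising and an $s$-falling step.
\end{lemma}

\begin{proof}
In the rising case $\gamma(\alpha+\beta)/\alpha\ge(s+\beta)/2$. For $1\le a\le s/2$ this gives
\[
\frac{\gamma-a}{a+\beta}\,\theta_i(a)\ge\frac{\gamma(\alpha+\beta)}{2\alpha(a+\beta)^2}\ge\frac1{4(s+\beta)}.
\]
For $a>\gamma$ we have $(s+\beta)(a-\gamma)/(a+\beta)\le\min\{a,s+\beta\}$. Now (\ref{eq:balance}) implies (\ref{eq:rise}).

In the falling case we have $(\gamma-a)/(a+\beta)\le\gamma/\beta$ for $a<\gamma$, and
\[
\frac{a-\gamma}{a+\beta}\,\theta_i(a)\ge\frac{\alpha+\beta}{2T}\Big(\frac s{s+\beta}\Big)^2\ge\frac\gamma\beta\cdot\frac{\min\{s,\beta\}}{16\,T}\qquad(4s\le a\le T).
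\]
The last inequality uses $\gamma<2s$ if $\beta\ge s$, and $\gamma\le2\alpha$ if $\beta<s$. This proves (\ref{eq:fall}).

If $\gamma_j\ge s$, then step $j$ is $s$-rising. Otherwise, since $\max\{\gamma_{j'-1},\gamma_{j'}\}\ge\alpha_{j'}\ge s$, there is a first $i\in(j,j']$ with $\gamma_i\ge s$. It satisfies $\alpha_i\le\gamma_i$ by Lemma \ref{lem:adi}. In the same way, the first $i\in[j,j']$ with $\gamma_i<2s$ exists and is $s$-falling.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $C_1=\max\{8,64C_0\}$. The letters $M,s,\zeta$ denote powers of two. For $M\ge4$ consider the interval of integers
\[
\cI=\{j\ge1:\ e_{j-1}^2\le C_1M^{-3},\ e_j^2\ge M^{-3}\}.
\]
It suffices to prove $|\cI|\le CM$. Indeed, for $M=4$ the set contains all $j\ge1$ with $e_j^2\ge4^{-3}$. For $M\ge8$ it contains all but at most one of those with $M^{-3}\le e_j^2<8M^{-3}$. By summation, at most $CM$ indices satisfy $e_j^2\ge M^{-3}$. Together with $e_0^2\le C_0$ this is the theorem.

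Let $N_s$ be the number of $j\in\cI$ with $\alpha_j\in[s,2s)$.

\emph{Step 1: the range of the shifts.} Let $s\ge4$, and let $i\ge0$ be the first index with $\gamma_i\ge s$. This step is $s$-rising, so (\ref{eq:rise}) and (\ref{eq:tail}) give $e_{i-1}^2\le Cs^{-1/2}$. Hence $N_s=0$ for $s>CM^6$.

\emph{Step 2: exceptional steps.} Let $\mathcal K_i$ be the union of those intervals $K=[2^n,2^{n+1})$, $n\ge0$, on which $\theta_i\ge1/12$. Call $i\in\cI$ \emph{exceptional} if $\int_KW_{i-1}d\mu\ge c_0M^{-15}$ for one of them, where $c_0$ is a small absolute constant. Since $\int_KW_{i-1}d\mu\le C2^{-3n/2}$, only $O(\log M)$ intervals can occur. Each occurs $O(\log M)$ times, because each occurrence reduces the integral by the factor $11/12$. Thus there are $O(\log^2M)$ exceptional steps. All other $i\in\cI$ satisfy
\begin{equation}\label{eq:nonexc}
\int_{\mathcal K_i}a\,D_i\,d\mu\le\sum_{n\ge0}2^{n+1}\min\{c_0M^{-15},C2^{-3n/2}\}\le Cc_0^{1/3}M^{-5}.
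\end{equation}
By (\ref{eq:th2}), $\mathcal K_i$ contains $(\gamma_i,\beta_i]$ for a rising step and $[\beta_i,\gamma_i)$ for a falling step.

\emph{Step 3: $s\ge M$.} By (\ref{eq:th1}), a step with $\alpha_j$ or $\beta_j$ in $[s,2s)$ has $\theta_j(a)\ge s/(16a)$ for $a\ge s/2$. After the first $\lceil CM^2/s\rceil$ of the $N_s$ steps, (\ref{eq:tail}) therefore bounds the integral of $W$ over $a\ge s/2$ by $M^{-3}/2$. Group the remaining ones into consecutive pairs $j<j'$. The \emph{blocks} $[j,j']\subset\cI$ are disjoint, and in each we select an $s$-rising step $i$. The left-hand side of (\ref{eq:rise}) is then at least $M^{-3}/2$.

Discard the block if $i$ is exceptional. Otherwise assign to it the class $\zeta\ge s$ defined by $\zeta\le\max\{s,\beta_i\}<2\zeta$. From (\ref{eq:rise}) and (\ref{eq:nonexc}),
\begin{equation}\label{eq:class}
cM^{-3}\le\zeta\int_{a\ge\zeta}D_i\,d\mu .
\end{equation}
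A block of class $\zeta$ contains a shift in $[\zeta,2\zeta)$, namely $\alpha_j$ if $\zeta=s$ and $\beta_i$ otherwise. Suppose there are $n\ge1$ such blocks. After the first $\lfloor n/2\rfloor$ of them, $\int_{a\ge\zeta}W\,d\mu\le C(\zeta n)^{-3/2}$. Summing (\ref{eq:class}) over the others gives $nM^{-3}\le C\zeta(\zeta n)^{-3/2}$, that is, $n\le CM^{6/5}\zeta^{-1/5}$. Consequently $N_s\le C(M^{6/5}s^{-1/5}+\log^2M)$. With Step 1,
\begin{equation}\label{eq:large}
\sum_{s\ge M}N_s\le CM,\qquad\sum_{s\ge M^2}N_s\le CM^{4/5}.
\end{equation}

\emph{Step 4: $1\le s<M$.} Choose $T=CM^2\ge M^2$ with $\int_{a>T}a^{-1}d\mu\le M^{-3}/4$. A step with a shift $\alpha_j$ or $\beta_j$ in $[s,2s)$ has $\theta_j\ge1/(8s)$ on $[1,4s]$. After the first $\lceil Cs\rceil$ of the $N_s$ steps, the integral of $W$ over $[1,4s]$ is at most $M^{-3}/4$. For the rest of $\cI$, its integral over $[4s,T]$ is therefore at least $M^{-3}/2$.

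Form blocks as before and select an $s$-falling step $i$ in each. Discard the block if $i$ is exceptional or $\alpha_i\ge M^2$. By (\ref{eq:large}) this affects at most $CM^{4/5}$ blocks. For the others define the class $\zeta\le s$ by $\zeta\le\min\{s,\beta_i\}<2\zeta$. Then $\min\{\beta_i,\gamma_i\}<2\zeta$. If $c_0$ is small enough, (\ref{eq:fall}) and (\ref{eq:nonexc}) give
\[
c\,\zeta M^{-5}\le\int_{a<2\zeta}D_i\,d\mu .
\]
Again each block of class $\zeta$ contains a shift in $[\zeta,2\zeta)$. For $n$ such blocks, the argument of Step 3 yields $n\zeta M^{-5}\le CM^{-3}e^{-cn/\zeta}$. Hence
\[
(n/\zeta)^4\le C(n/\zeta)e^{cn/\zeta}\le C(M/\zeta)^2,
\]
so that $n\le C\sqrt{M\zeta}$. It follows that $N_s\le C(\sqrt{Ms}+M^{4/5})$ and $\sum_{s<M}N_s\le CM$. Together with (\ref{eq:large}) this proves $|\cI|\le CM$.
\end{proof}

\subsection{Right-hand sides with slow convergence}

For $f^*\in L^2(\omega)$ define the tail function
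\[
h(t)=\sum_{\lambda_i^2\ge t}\lambda_i^{-2}(f^*,w_i)^2 .
\]
If $h$ satisfies a doubling condition, a change of finitely many coefficients of $f^*$ forces algebraic convergence.

\begin{theorem}\label{thm:lower}
Let $\omega$, $\ell$ and $0<\kappa<1$ be given. There are positive constants $c,C,m_0,n_0$, depending only on these data, with the following property. Let $(k_m)$ be any sequence of positive integers with $k_1\ge2$. Let $C\le Z\le\infty$, and let $f^*\in L^2(\omega)$ satisfy
\begin{equation}\label{eq:doubling}
h(2t)\ge\kappa\,h(t)>0\qquad\text{for all real }t\in(0,Z].
\end{equation}
Then there is $f\in f^*+\operatorname{span}\{w_1,\dots,w_{n_0}\}$ with $\|f\|\le C\|f^*\|$ for which
\[
c\,\frac{h(m^2)}m\le e_m^2\le C\,\frac{h(m^2)}m\qquad(m_0\le m\le c\sqrt Z).
\]
\end{theorem}

The idea is as follows. We force the first shifts to be nearly equal, which opens a gap in both spectral measures. The inner iteration then has a repelling fixed point in the gap, where a step removes very little of the error. Two free coefficients of $f$ suffice to keep the iteration near this point. One controls the fast instability of the inner iteration. The other balances the errors below and above the gap.

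We return to the unshifted operators, so $\alpha_0=0$, and divide all frequencies and shifts by a large number $\Theta$. From now on ``eigenvalue'' means one of the numbers $\lambda_i^2/\Theta$. Multiplying $\mu$ or $\nu$ by a constant does not change the shifts. We may thus take
\[
\mu=4\varrho\sum_{n\ \mathrm{odd}}(n\varrho)^{-2}\delta_{(n\varrho)^2},\qquad\varrho=\frac\pi{2\ell\sqrt\Theta}.
\]
This is the midpoint rule, in the variable $\sqrt a$, for the measure $a^{-3/2}da$. For large $\Theta$,
\begin{equation}\label{eq:mudyadic}
\mu([t,2t))\asymp t^{-1/2}\qquad(t\ge1),
\end{equation}
where $\asymp$ denotes two-sided bounds up to constants.

\subsubsection{Opening the gap}

For an integer $J\ge4$ put
\[
\rho(b)=\frac{(b-J)^2}{b^2}\Big(\frac{b-J}{b+J}\Big)^{2J},\qquad
d\mu_j^*=\frac{a^{1/2}}{(a+J)^2}\Big(\frac{a-J}{a+J}\Big)^{2j}da\quad(a>0).
\]
The measure $a^{-1/2}d\mu_j^*$ is invariant under $a\mapsto J^2/a$, and the function $a^{1/2}(a-J)(a+J)^{-2}$ changes sign under this map. Therefore
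\begin{equation}\label{eq:sym}
\Phi_{\mu_j^*}(J)=J,\qquad\mu_j^*((0,J^{1/2}])=J\int_{a\ge J^{3/2}}a^{-1}d\mu_j^* .
\end{equation}

\begin{lemma}\label{lem:start}
Fix $J\ge4$ and $K>0$. For each large $\Theta$ there is a measure $\nu^\circ$, carried by $J+1$ eigenvalues in $(J,2J)$, with the following property. Let $\hat\nu$ be a finite measure on the eigenvalues in $[1,J/2]\cup[2J,\infty)$ with $\int b^{-1}d\hat\nu\le K$. Let $\nu=\hat\nu+\nu^\circ$ and $k_1\ge2$. As $\Theta\to\infty$, uniformly in $\hat\nu$ and $(k_m)$:
\begin{itemize}
\item[(i)] $\beta_0,\dots,\beta_J$, $\alpha_1,\dots,\alpha_J$ and $\gamma_J$ tend to $J$;
\item[(ii)] $\int\phi\,d\mu_J\to\int\phi\,d\mu_J^*$ for each bounded, piecewise continuous $\phi$;
\item[(iii)] $\nu_J$ is the sum of $(1+o(1))\rho\hat\nu$, with $o(1)$ uniform in $b$, and a measure on $(J,2J)$ of mass $o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
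Let $t_0,\dots,t_J$ be the first $J+1$ distinct eigenvalues above $J$. They tend to $J$ as $\Theta\to\infty$. Put
\[
\nu^\circ=\sum_{j=0}^JN_j\delta_{t_j},\qquad N_j=N^{3^{J-j}}\quad(0\le j\le J),\qquad N_{J+1}=1 .
\]
First fix $\Theta$ and let $N\to\infty$. We claim that in every sweep of step $j\le J$ the value $\alpha$ is bounded and $\beta=t_j+O(N_{j+1}/N_j)$. Assume this for the earlier steps. By (\ref{eq:adi}), $\nu_{j-1}$ has mass $\asymp N_j$ at $t_j$ and mass $O(N_{i+1}^2/N_i)=O(1/N)$ at $t_i$ for $i<j$. The integral of $1/b$ over its remaining part is $O(N_{j+1})$. Thus $\Phi_{\nu_{j-1}}=t_j+O(N_{j+1}/N_j)$ uniformly on bounded sets. The earlier shifts lie in a compact set, so the starting value of $\alpha$ and the values of $\Phi_{\mu_{j-1}}$ on $[t_j-1,t_j+1]$ are bounded. Induction over the sweeps proves the claim, uniformly in their number.

Now choose $N=N(\Theta)$ so large that $|\beta-t_j|\le1/\Theta$ in all these sweeps and $\nu_J(\{t_0,\dots,t_J\})\le1/\Theta$. Let $\Theta\to\infty$. Since $\mu_0=a^2(a+\beta_0)^{-2}\mu$, convergence of Riemann sums gives $\mu_0\to\mu_0^*$ in the sense of (ii). Suppose $\mu_{j-1}\to\mu_{j-1}^*$. By (\ref{eq:sym}), the value $\Phi_{\mu_{j-1}}(\beta)$ produced by any sweep of step $j$ tends to $J$. Hence $\gamma_j\to J$. Also $\alpha_j\to J$, because $\alpha_j$ is such a value if $k_j\ge2$, and equals $\gamma_{j-1}$ with $j\ge2$ otherwise. It follows that $\mu_j\to\mu_j^*$. This proves (i) and (ii), and (iii) follows from (\ref{eq:adi}).
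\end{proof}

\subsubsection{A two-parameter family of data}

We choose constants in the following order: a large absolute constant $R$; a number $\Lambda\ge2$ depending only on $\kappa$; a positive $\delta\le1/(10\Lambda)$; a large integer $J$; and finally $\Theta$. Until we undo the scaling, $c$, $C$ and the constants in $\asymp$ depend at most on $\kappa$. The constants $c'$, $C'$ and those in $O(\cdot)$ may also depend on $\Lambda$. We write $\epsilon=J^{-1/2}$ and consider steps up to $j^*=\lfloor(Z/(\Lambda\Theta))^{1/2}\rfloor\le\infty$. The lower bound on $Z$ in the theorem ensures $j^*\ge J$.

Choose eigenvalues $b_-\in[R,2R]$ and $b_+\in[J^2/R^2,2J^2/R^2]$. Let $\sigma$ be the restriction to $[J^2,\infty)$ of the rescaled spectral measure of $f^*$, and let $\tau=\rho\sigma/\int b^{-1}\rho\,d\sigma$. For parameters
\[
(x,y)\in\mathcal R=[-1.9\,\delta,\,1.9\,\delta]\times[R^{-2},1]
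\]
we define $\hat\nu$ by
\begin{equation}\label{eq:family}
\rho\hat\nu=Je^x\delta_{b_-}+(1-y)\,b_+\delta_{b_+}+y\,\tau .
\end{equation}
We take $\nu=\hat\nu+\nu^\circ$ as in Lemma \ref{lem:start}, with a bound $K$ that depends only on $J$ and $R$. All shifts depend continuously on $(x,y)$.

Introduce the low, middle and high frequency ranges
\[
\cL=(0,J^{1/2}],\qquad\cM_j=(J^{1/2},2j^{3/2}),\qquad\cH_j=[j^{3/2},\infty)\qquad(j\ge J).
\]
For large $J$ we have $b_-\in\cL$ and $b_+\in\cH_J$. Put $\eta(t)=h(\Theta\max\{t,J^2\})/h(\Theta J^2)$. Since $\rho\asymp1$ on $[J^2,\infty)$, Lemma \ref{lem:start} and (\ref{eq:doubling}) give
\begin{equation}\label{eq:eta}
\int_{\cH_J\cap[t,\infty)}b^{-1}d\nu_J\asymp\eta(t)\quad(t>0),\qquad\eta(2t)\ge\kappa\,\eta(t)\quad(t\le Z/\Theta).
\end{equation}
The function $r_J^2$ converges uniformly to $a^2(a+J)^{-2}((a-J)/(a+J))^{2J}$. For large $\Theta$ we thus have, with absolute constants,
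\begin{equation}\label{eq:init}
r_J(a)^2\le2e^{-4\min\{a,J^2/a\}},\qquad r_J^2\ge c\ \text{ on }[J^2,\infty),\qquad\mu_J((0,1])\ge c\,\mu_J(\cL).
\end{equation}
The last bound holds because the density of $\mu_J^*$ is at most $J^{-2}a^{1/2}e^{-4a}$ on $\cL$ and at least $cJ^{-2}a^{1/2}$ on $(0,1]$.

The state after step $j\ge J$ is described by
\[
P_j=\mu_j(\cL),\quad Q_j=\int_{\cH_j}\frac{d\mu_j}a,\qquad P_j'=\nu_j(\cL),\quad Q_j'=\int_{\cH_j}\frac{d\nu_j}b,
\]
and by the two partial errors
\[
E_j^-=\iint_{\cL\times\cL}\frac{d\mu_j\,d\nu_j}{a+b},\qquad E_j^+=\iint_{\cH_j\times\cH_j}\frac{d\mu_j\,d\nu_j}{a+b}.
\]
We define the centre $z_j$ of the gap, the imbalance $\xi_j$ and the offset $v_j$ by
\[
\frac{P_j}{Q_j}=z_je^{\xi_j},\qquad\frac{P_j'}{Q_j'}=z_je^{-\xi_j},\qquad v_j=\log\frac{\gamma_j}{z_{j-1}},\qquad z_{J-1}:=z_J .
\]
By (\ref{eq:sym}), (\ref{eq:family}) and Lemma \ref{lem:start}, we have $P_J/Q_J\to J$, $P_J'\to Je^x$ and $Q_J'\to1$ as $\Theta\to\infty$. Hence
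\begin{equation}\label{eq:startfast}
z_J=Je^{x/2+o(1)},\qquad\xi_J=-x/2+o(1),\qquad v_J=-x/2+o(1).
\end{equation}
By (\ref{eq:mudyadic}) and (\ref{eq:init}), $Q_J\asymp\int_{a\ge J^2}a^{-1}d\mu_J\asymp J^{-3}$ and $\mu_J(\cH_J)\asymp J^{-1}$. It follows that
\[
E_J^-\asymp R^{-1}P_JP_J'\asymp R^{-1}J^2Q_J,\qquad c\,yJ^2Q_J\le E_J^+\le C(y+R^{-2})J^2Q_J,
\]
with absolute constants independent of $R$. We fix $R$ so large that
\begin{equation}\label{eq:startslow}
E_J^->2E_J^+\quad\text{for }y=R^{-2},\qquad E_J^+>2E_J^-\quad\text{for }y=1 .
\end{equation}

\subsubsection{The iteration inside the gap}

We call $(x,y)$ \emph{admissible up to $j$} if
\[
|v_i|<\delta,\qquad|\xi_i|<2\delta,\qquad\Lambda^{-1}<z_i/i<\Lambda\qquad(J\le i\le j).
\]
For $j=J-1$ the condition is empty. By (\ref{eq:startfast}), every point of $\mathcal R$ is admissible up to $J$. Put $T_j=J^2+\sum_{J\le i<j}z_i$.

\begin{lemma}\label{lem:gap}
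Let $J$, and then $\Theta$, be sufficiently large. If $(x,y)$ is admissible up to $j$, where $J\le j\le j^*$, then the following statements hold.
\begin{itemize}
\item[(i)] $E_j^-\asymp P_jP_j'$ and $E_j^+\asymp T_jQ_jQ_j'\asymp T_j^{-1/2}\eta(T_j)$.
\item[(ii)] $\iint(a+b)^{-1}d\mu_j\,d\nu_j\le E_j^-+2E_j^+$.
\item[(iii)] If $\pm v_j>0.9\,\delta$, then $\pm v_{j+1}>\delta$.
\item[(iv)] If $|v_{j+1}|<\delta$, then $\alpha_{j+1},\beta_{j+1}\in[z_je^{-2\delta},z_je^{2\delta}]$, $z_{j+1}=z_j(1+O(\epsilon))$ and $|\xi_{j+1}|<2\delta$. Moreover, $E_j^--E_{j+1}^-$ and $E_j^+-E_{j+1}^+$ are positive, and their ratio lies in $[1/2,2]$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $j$, so (iv) applies to the shifts of all steps $J<i\le j$. Step $i$ multiplies $\mu_{i-1}$ by $\varphi_i(a)=(a-\alpha_i)^2/(a+\beta_i)^2$. It multiplies $\nu_{i-1}$ by the same function with $\alpha_i,\beta_i$ interchanged, and the bounds for $\varphi_i$ below also hold after this interchange.

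\emph{High frequencies.} Admissibility gives $j^{3/2}\le c'j^2\le T_j\le\Lambda j^2\le Z/\Theta$. For $a\in\cH_j$ we have $a\ge4z_{i-1}$, and therefore
\[
e^{-C(T_j-J^2)/a}\le\prod_{J<i\le j}\varphi_i(a)\le e^{-c(T_j-J^2)/a}.
\]
By (\ref{eq:init}), $\mu_j\le Ce^{-cT_j/a}\mu$ on $\cH_j$ and $\mu_j\ge c\mu$ on $[T_j,\infty)$. The same bounds hold for $\nu_j$ relative to $\nu_J$, since $J^2/b\le R^2$ on the support of $\nu_J$ in $\cH_J$. We sum over dyadic intervals, using (\ref{eq:mudyadic}), (\ref{eq:eta}) and $\sum_{n\ge0}e^{-c2^n}\kappa^{-n}<\infty$. This gives
\begin{equation}\label{eq:high}
Q_j\asymp T_j^{-3/2},\qquad\mu_j(\cH_j)\asymp T_j^{-1/2},\qquad Q_j'\asymp\eta(T_j).
\end{equation}
The lower bounds already hold for the parts in $[T_j,\infty)$. We have $1/(a+b)\le1/b$ everywhere and $1/(a+b)\ge T_j/(2ab)$ for $a,b\ge T_j$. The assertion on $E_j^+$ follows. Note also that $j^{-C'}\le Q_j,Q_j'\le C$.

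\emph{Low frequencies.} Each $\varphi_i$ is decreasing on $\cL$, so $\mu_j((0,1])\ge cP_j$ by (\ref{eq:init}). The only atom of $\nu_j$ in $\cL$ is $b_-$. This completes the proof of (i). Next put $\Gamma_i=\prod_{J<n\le i}(\alpha_n/\beta_n)^2$. For $J\le i\le j$,
\[
\frac{\Gamma_iP_i'}{P_J'}=\prod_{J<n\le i}\Big(\frac{1-b_-/\beta_n}{1+b_-/\alpha_n}\Big)^2\in[\,i^{-C'},1],
\]
because $\alpha_n,\beta_n\ge c'n$. Since $P_i'=z_ie^{-\xi_i}Q_i'$, we obtain $j^{-C'}\le\Gamma_i\le j^{C'}$.

\emph{Middle frequencies.} We have $c'i\le\alpha_i,\beta_i\le C'i$. The condition $\delta\le1/(10\Lambda)$ gives $|\alpha_i-\beta_i|\le i$ and $|\alpha_i^{-1}-\beta_i^{-1}|\le1/i$. Apply the identity
\[
1-\frac{|a-\alpha|}{a+\beta}=\frac{\min\{\alpha+\beta,\,2a+\beta-\alpha\}}{a+\beta}
\]
to $a,\alpha_i,\beta_i$ and to their reciprocals. It shows that
\[
\varphi_i(a)\le e^{-c'i/a}\quad(a\ge i),\qquad\varphi_i(a)\le(\alpha_i/\beta_i)^2e^{-c'a/i}\quad(a<i).
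\]
The product of the factors $(\alpha_i/\beta_i)^2$ that occur for a given $a$ is a quotient of two $\Gamma$'s, so it and its inverse are at most $j^{C'}$. By (\ref{eq:init}), (\ref{eq:family}) and Lemma \ref{lem:start}(iii), the integral of $e^{\min\{a,J^2/a\}}$ over $\cM_j$ with respect to $\mu_J+\nu_J$ is at most $Cj^{3/2}$. Hence
\[
(\mu_j+\nu_j)(\cM_j)\le j^{C'}\sup_{a\in\cM_j}e^{-c'\Sigma(a)},\qquad
\Sigma(a)=\min\Big\{a,\frac{J^2}a\Big\}+\sum_{J<i\le j}\min\Big\{\frac ai,\frac ia\Big\}.
\]
We have $\Sigma(a)\ge ca(1+\log(j/J))$ for $a\le J$, $\Sigma(a)\ge ca(1+\log(j/a))$ for $J\le a\le j$, and $\Sigma(a)\ge j^2/(2a)$ for $a\ge j$. On $\cM_j$ each of these bounds is at least
\[
cJ^{1/2}(1+\log(j/J))\ge c\,\frac{J^{1/2}}{\log J}\,\log j .
\]
For large $J$ we conclude that
\begin{equation}\label{eq:middle}
\mu_j(\cM_j)\le j^{-3}Q_j,\qquad\nu_j(\cM_j)\le j^{-3}Q_j'.
\end{equation}
As $b\ge1$ on the support of $\nu_j$, the part of the integral in (ii) outside $\cL^2\cup\cH_j^2$ is at most
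\[
P_jQ_j'+P_j'Q_j+\mu_j(\cM_j)\int b^{-1}d\nu_j+\nu_j(\cM_j)\,\mu_j((0,\infty))\le C'jQ_jQ_j'\le E_j^+ .
\]
This proves (ii).

\emph{The next step.} Let $z_j/e\le t\le ez_j$. Split the integrals that define $\Phi_{\mu_j}(t)$ into the three ranges. By (\ref{eq:middle}) and $c'j\le P_j/Q_j\le C'j$,
\begin{align*}
\int\frac{a\,d\mu_j}{(a+t)^2}&=Q_j(1+O(\epsilon))+O(J^{1/2}t^{-2}P_j)=Q_j(1+O(\epsilon)),\\
\int\frac{d\mu_j}{(a+t)^2}&=t^{-2}P_j(1+O(\epsilon))+O(j^{-3/2}Q_j)=t^{-2}P_j(1+O(\epsilon)).
\end{align*}
The same holds for $\nu_j$. Write $\hat t=\log(t/z_j)$. A sweep of step $j+1$ with $|\hat\alpha|\le2\delta$ therefore produces $\beta$ and $\gamma=\Psi_j(\alpha)$ with
\begin{equation}\label{eq:linear}
\hat\beta=2\hat\alpha+\xi_j+O(\epsilon),\qquad\hat\gamma=2\hat\beta-\xi_j+O(\epsilon)=4\hat\alpha+\xi_j+O(\epsilon).
\end{equation}
The first sweep starts at $\hat\gamma_j=v_j+O(\epsilon)$. If $v_j>0.9\,\delta$, this value exceeds $0.85\,\delta$. By (\ref{eq:linear}), the value $0.85\,\delta$ is mapped to at least $1.4\,\delta-O(\epsilon)>\delta$. Since $\Psi_j$ is nondecreasing, all iterates exceed $\delta$, whatever $k_{j+1}$ is. The other sign is symmetric, and (iii) follows.

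Now let $|v_{j+1}|<\delta$, and write $\alpha,\beta$ for $\alpha_{j+1},\beta_{j+1}$. Then $|\hat\alpha|\le2\delta$, because $\alpha$ lies between $\gamma_j$ and $\gamma_{j+1}$. Solving (\ref{eq:linear}) with $\hat\gamma=v_{j+1}$ gives
\[
\hat\alpha=\tfrac14(v_{j+1}-\xi_j)+O(\epsilon),\qquad\hat\beta=\tfrac12(v_{j+1}+\xi_j)+O(\epsilon),
\]
so $|\hat\beta|\le2\delta$ as well. We have $\varphi_{j+1}=(\alpha/\beta)^2(1+O(\epsilon))$ on $\cL$ and $\varphi_{j+1}=1+O(\epsilon)$ on $\cH_{j+1}$. Also $\cH_j\setminus\cH_{j+1}\subset\cM_j$. Up to factors $1+O(\epsilon)$, the step thus multiplies $P_j/Q_j$ by $(\alpha/\beta)^2$ and $P_j'/Q_j'$ by $(\beta/\alpha)^2$. Hence $z_{j+1}=z_j(1+O(\epsilon))$ and
\[
\xi_{j+1}=\xi_j+2(\hat\alpha-\hat\beta)+O(\epsilon)=-\tfrac12(\xi_j+v_{j+1})+O(\epsilon),
\]
which is less than $2\delta$ in modulus.

By (\ref{eq:G}), the step decreases the error density by
\[
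\frac{(\alpha+\beta)(2-G)}{(a+\beta)(b+\alpha)}\,d\mu_j\,d\nu_j ,
\]
and $G=O(\epsilon)$ on $\cL^2$ and on $\cH_j^2$. By (\ref{eq:middle}), the set $\cH_j^2\setminus\cH_{j+1}^2$ contributes at most $2j^{-3}Q_jQ_j'$ to $E_j^+$. Therefore
\[
E_j^--E_{j+1}^-=\frac{2(\alpha+\beta)}{\alpha\beta}P_jP_j'(1+O(\epsilon)),\qquad
E_j^+-E_{j+1}^+=2(\alpha+\beta)Q_jQ_j'(1+O(\epsilon)).
\]
The ratio is $z_j^2(\alpha\beta)^{-1}(1+O(\epsilon))$, which lies in $[1/2,2]$.
\end{proof}

\subsubsection{Choice of the parameters}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We define four subsets of $\mathcal R$, with $j$ ranging over the integers in $[J,j^*]$:
\begin{align*}
U_\pm&=\{(x,y):\text{ for some }j,\ (x,y)\text{ is admissible up to }j-1\text{ and }\pm v_j>0.9\,\delta\},\\
V_\pm&=\{(x,y):\text{ for some }j,\ (x,y)\text{ is admissible up to }j\text{ and }E_j^\pm>2E_j^\mp\}.
\end{align*}
By continuity they are open in $\mathcal R$. The sets $U_+$ and $U_-$ are disjoint. Indeed, at the first $j$ with $|v_j|>0.9\,\delta$, either admissibility fails at once, or by Lemma \ref{lem:gap}(iii) it fails at $j+1$ with an offset of the same sign. The sets $V_+$ and $V_-$ are disjoint as well, since by Lemma \ref{lem:gap}(iv) both $E_j^+-2E_j^-$ and $E_j^--2E_j^+$ are nondecreasing while admissibility holds. By (\ref{eq:startfast}), the side $x=\mp1.9\,\delta$ lies in $U_\pm$. By (\ref{eq:startslow}), the side $y=R^{-2}$ lies in $V_-$ and the side $y=1$ lies in $V_+$.

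The Poincar\'e--Miranda theorem \cite{Ku} states that two continuous functions on a rectangle have a common zero if the first has opposite signs on the left and right sides and the second has opposite signs on the bottom and top. We apply it to
\[
\operatorname{dist}(\cdot,\mathcal R\setminus U_+)-\operatorname{dist}(\cdot,\mathcal R\setminus U_-),\qquad
\operatorname{dist}(\cdot,\mathcal R\setminus V_+)-\operatorname{dist}(\cdot,\mathcal R\setminus V_-).
\]
By disjointness, a common zero $(x,y)$ lies in none of the four sets.

We show that this point is admissible up to every $j\le j^*$. Let it be admissible up to $j$. Then $E_i^-\asymp E_i^+$ for $J\le i\le j$, and Lemma \ref{lem:gap}(i) gives
\[
z_i^2=\frac{P_iP_i'}{Q_iQ_i'}\asymp T_i .
\]
Since $T_{i+1}=T_i+z_i$ and $T_J=J^2$, we get $\sqrt{T_{i+1}}-\sqrt{T_i}\asymp1$. Thus $T_j\asymp j^2$ and $\Lambda_0^{-1}\le z_j/j\le\Lambda_0$, where $\Lambda_0\ge1$ depends only on $\kappa$ and not on $\Lambda$. We take $\Lambda=4\Lambda_0$. If $j<j^*$, then $|v_{j+1}|\le0.9\,\delta$ because $(x,y)\notin U_\pm$. By Lemma \ref{lem:gap}(iv), the point is admissible up to $j+1$. Lemma \ref{lem:gap}(i) and (ii) now yield
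\begin{equation}\label{eq:final}
\iint\frac{d\mu_j\,d\nu_j}{a+b}\asymp\frac{\eta(T_j)}j\qquad(J\le j\le j^*).
\end{equation}

It remains to undo the scaling. Constants may now depend on $\omega,\ell,\kappa$; the numbers $J,\Theta$ and the measure $\nu^\circ$ depend on nothing else. Let $L=y^{-1}\int b^{-1}\rho\,d\sigma\asymp h(\Theta J^2)$. The measure $L\nu$ agrees with $\sigma$ on $[J^2,\infty)$ and has mass at most $CL\le C\|f^*\|^2$ below $J^2$. It is therefore the rescaled spectral measure of a function $f$ with $\|f\|\le C\|f^*\|$ and $(f,w_i)=(f^*,w_i)$ whenever $\lambda_i^2\ge\Theta J^2$. For this $f$, (\ref{eq:error}), (\ref{eq:final}) and (\ref{eq:doubling}) give
\[
e_j^2\asymp\frac{h(\Theta T_j)}j\asymp\frac{h(j^2)}j\qquad(J\le j\le j^*).
\]
This is the assertion with $m_0=J$.
\end{proof}

\begin{remark}\label{rem:tol}
Fix $\mathrm{tol}>0$, and stop the inner iteration at the first sweep $k\ge2$ that changes $p\otimes q$ by at most $\mathrm{tol}$ times its energy norm. Theorem \ref{thm:lower} holds for this rule too, with constants that also depend on $\mathrm{tol}$.

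To see this, carry out the construction for $k_m\equiv2$. For $2\le m\le j^*$, the shifts of the two sweeps agree up to factors $1+O(\delta)$, by the proof of Lemma \ref{lem:start} and by (\ref{eq:linear}). The same is then true of all eigenfunction coefficients of the two tensors (\ref{eq:term}). For $m=1$, both tensors are dominated by their component at $b=t_1$ as $N\to\infty$, and there both multipliers tend to $(a+t_1)^{-1}$. For small $\delta$ and large $N$, the rule thus stops after exactly two sweeps in each step up to $j^*$.
\end{remark}

\section{Examples}\label{sec:examples}

In this section we fix either a sequence $(k_m)$ with $k_1\ge2$ or the rule of Remark \ref{rem:tol}. The functions $f$ depend on this choice and on the cylinder.

\subsection{A planar cylinder}

\begin{corollary}\label{cor:planar}
Let $\omega=(-1,1)$ and $\ell>0$. There is a trigonometric polynomial $f$ for which $e_m\asymp m^{-2}$ as $m\to\infty$.
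\end{corollary}

\begin{proof}
For $f^*=1$, formula (\ref{eq:mu}) with $\ell=1$ gives $h(t)\asymp(1+t)^{-3/2}$. Apply Theorem \ref{thm:lower} with $Z=\infty$. The eigenfunctions are $w_i(x')=\sin(i\pi(x'+1)/2)$, so $f$ is a trigonometric polynomial.
\end{proof}

Thus algebraic convergence occurs for analytic data in the planar test geometry of \cite{CHSV}.

\subsection{A general cross section}

\begin{corollary}\label{cor:general}
Let $\omega$ and $\ell$ be arbitrary.
\begin{itemize}
\item[(i)] We have
\[
\sup_{\|f\|=1}e_m\asymp(m+1)^{-3/2}\qquad(m\ge0),
\]
with constants depending only on $\omega$, $\ell$ and the tolerance, if one is used. This remains true if the supremum is restricted to those $f$ for which $u_\ell$ has tensor rank at most $n_0+1$, with $n_0$ independent of $m$.
\item[(ii)] For each $r>3/2$ there is $f\in L^2(\omega)$ with $e_m\asymp m^{-r}$ as $m\to\infty$. There is also $f\in L^2(\omega)$ with $e_m\asymp m^{-3/2}/\log m$.
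\end{itemize}
\end{corollary}

\begin{proof}
(i) The upper bound is Theorem \ref{thm:upper}. For $f^*=w_i$ we have $h(t)=\lambda_i^{-2}$ on $(0,\lambda_i^2]$, so (\ref{eq:doubling}) holds with $\kappa=1/2$ and $Z=\lambda_i^2/2$. For large $m$, choose $\lambda_i\asymp m$ with $\lambda_i\ge m$ and $m\le c\sqrt Z$. Theorem \ref{thm:lower} gives $f$ with $\|f\|\le C$ and $e_m^2\ge cm^{-3}$. Small $m$ are covered because $e_m$ is nonincreasing. The function $f$ is a combination of at most $n_0+1$ eigenfunctions, and each contributes one elementary tensor to $u_\ell$.

(ii) Choose eigenvalues $s_1<s_2<\dots$ of $B$ with $2\le s_{n+1}/s_n\le C$, and one eigenfunction for each. Let $f^*$ have the squared coefficients $s_n^{3/2-r}$, respectively $n^{-2}$, on these eigenfunctions. Then $f^*\in L^2(\omega)$. For large $t$ we have $h(t)\asymp t^{1/2-r}$, respectively $h(t)\asymp1/(t\log^2t)$. Apply Theorem \ref{thm:lower} with $Z=\infty$.
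\end{proof}

\section{Conclusion}

With the normalisation of Section \ref{sec:setting}, method 2 converges for every right-hand side $1\otimes f$, $f\in L^2(\omega)$, even with a single sweep per step. The bound of order $m^{-3/2}$ is uniform in the length of the cylinder. Neither a larger prescribed number of sweeps nor a smaller fixed tolerance improves the exponent. This gives a worst-case justification for the recommendation in \cite{CHSV} to prefer exponential sums when high accuracy is needed.

The slow trajectories are unstable, and the data that produce them are finely tuned. We do not claim that they are typical, or that they explain the flattening in the tables of \cite{CHSV}, which also contain discretisation errors. Our lower bound concerns the start from the previous term. It does not apply to random starts or to globally optimal corrections, and its proof does not cover $k_1=1$. It would be interesting to know whether method 2 converges root-exponentially for almost every $f$ in a suitable sense.

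\end{document}
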